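# THE PRICE OF TRACTABLE LIKELIHOOD-RATIO PESSIMISM: BUDGET INFLATION AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Likelihood-ratio offline reinforcement learning evaluates a policy against all models within one likelihood budget. The rectangular hull makes this tractable, but with $m$ covered transition rows it can act as if the budget were $m$ times larger. We ask whether any efficient method can do substantially better, and show that none can. Under the Exponential Time Hypothesis, the smallest budget inflation achievable in polynomial time has order $m/\log m$. Inflation $m^{1-\epsilon}$ is NP-hard. Both lower bounds hold at the calibrated budget, for telling normalized value $0.01$ from $0.99$, and they extend to planning. They also give a statistical–computational gap under a worst-case complexity assumption: every efficient lower confidence bound needs, on some models, $m^{1-\epsilon}$ times the data of an inefficient one. The hull is therefore optimal, up to a logarithm, among all tractable relaxations.

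## 1 INTRODUCTION

Model-based pessimism scores a policy by its worst return among models that explain the data. A likelihood-ratio region gives this score partial-coverage guarantees (Uehara & Sun, 2023). For average reward, it gives the least conservative estimate at a prescribed error exponent (Li et al., 2025). Its single budget, however, is shared by all transition rows, which rules out row-by-row dynamic programming.

Anonymous (2027) replace the region by its rectangular hull and analyze the resulting error. Their hull is minimal among rectangular supersets, and they note that this does not compare it with other tractable methods. Known hardness results do not settle the comparison. The standard reduction encodes an integer program in the constraints of the uncertainty set (Wiesemann et al., 2013). Here there is one separable constraint, and a relaxation may exceed it by a large factor.

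By how much must an efficient method enlarge the budget? We call this factor **budget inflation**. It is also a factor in sample size, because multiplying all counts is equivalent to dividing the budget. The hull has inflation $m$.

Our main result is that **the best polynomial-time inflation has order $m/\log m$**, assuming the Exponential Time Hypothesis (Proposition 1, Theorem 2). A minimum over polynomially many rectangles attains it. The lower bound forces an adversary with a greatly enlarged budget to behave as though it held a single truth assignment.

The same instances constrain every efficient confidence bound, whether or not it uses likelihoods (Theorem 7). The contribution is a **worst-case converse to rectangular planning**. It does not say that the hull is accurate on a given instance.

## 2 The likelihood objective and its inflation

We use the tabular model of Anonymous (2027). A finite Markov decision process has known rewards in $[0,1]$, discount $\gamma$, and a known initial distribution. Each row $i=(s,a)$ has a declared successor set $X_i$. A row is either known, or unknown and free in the simplex $\Delta(X_i)$. Kernels obeying these restrictions are *admissible*.

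An unknown row is *covered* if it has $N_i>0$ observations, with empirical law $\widehat p_i$. Let $m\ge2$ count the covered rows. For $b>0$, define

$$K(P)=\sum_{i\text{ covered}}N_iD_{\rm KL}(\widehat p_i\|P_i),\qquad \mathcal U_b=\{P\text{ admissible}:K(P)\le b\}.$$

Let $J_P^\pi\in[0,1]$ be the discounted return of a stationary policy, multiplied by $1-\gamma$. The coupled value is

$$J^\pi(b)=\min_{P\in\mathcal U_b}J_P^\pi .$$

We omit $\pi$ when there is one action.

For $u\in\mathbb R_+^m$, the rectangle $\mathcal R(u)$ consists of the admissible kernels whose $i$th term in $K$ is at most $u_i$ for every covered $i$. The hull is $\mathcal R(b\mathbf 1)$, and

$$\mathcal U_b\subseteq\mathcal R(b\mathbf 1)\subseteq\mathcal U_{mb}.\tag{1}$$

An evaluator has *inflation* $\kappa=\kappa(m)$ and *slack* $\xi\in(0,1)$ if it always returns a number $L$ with

$$J^\pi(\kappa b)-\xi\le L\le J^\pi(b).\tag{2}$$

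The right inequality preserves pessimism. The left says that, after all counts are multiplied by $\kappa$, the evaluator recovers the original coupled value up to $\xi$.

*Polynomial time* means polynomial in the description length, the total count, and the horizon $1/(1-\gamma)$. The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $T$ variables cannot be decided in time $O(2^{cT})$ (Impagliazzo & Paturi, 2001).

## 3 What every tractable relaxation loses

### 3.1 Several rectangles save a logarithm

By (1), the hull has inflation $m$. Guessing how the budget is divided among a few groups of rows improves on it.

**Proposition 1 (Grouped hulls).** *Fix $\xi\in(0,1)$. For $1\le k\le m$, inflation $2\lceil m/k\rceil$ with slack $\xi$ is achievable by at most $4^k$ rectangular evaluations. Hence, for every $c>0$, some polynomial-time evaluator has inflation at most $m/(c\log m)$ for all large $m$.*

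Appendix A gives the proof.

### 3.2 No efficient method saves more

Fix a rational $\eta\in(0,1/2)$. Let a rational budget $b=b(m)>0$ and an integer count $N=N(m)\ge b$ be computable in time polynomial in $m$. Assume that $N$ and $1/b$ are polynomially bounded.

**Theorem 2 (Optimal inflation).** *Consider one-action instances in which every covered row has two declared successors and $N$ observations, all of the first successor. The task is to distinguish*

$$J(b)\le\eta\qquad\text{from}\qquad J(\kappa b)\ge1-\eta.\tag{3}$$

*(a) For every $\epsilon\in(0,1)$, the task is NP-hard with $\kappa=m^{1-\epsilon}$, even with polynomially bounded horizon.*

*(b) Under ETH, it has no polynomial-time algorithm for any $\kappa=o(m/\log m)$.*

An evaluator with slack $\xi$ solves (3) once $\eta<(1-\xi)/2$. Thus Proposition 1 is optimal under ETH *for every fixed slack below one*.

The fixed-design budget of Anonymous (2027, Theorem 7), specialized to binary rows and failure probability $\beta$, is

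$$b_{\rm iid}=m+\sqrt{2m\log(1/\beta)}+\log(1/\beta).$$

For fixed $\beta$ it eventually lies in $[m,2m]$. Taking $b=m$ and absorbing a factor two in $\kappa$ gives the same lower bounds at this budget.

### 3.3 Hardness comes from binding the adversary to one assignment

A *covering game* is a finite rooted acyclic graph. Its sinks are $m$ labelled *terminals* and a rejecting sink $\bot$. Every other node is a *choice node*, or a *chance node* with a given rational distribution over its children. A strategy assigns a distribution over children to each choice node.

For a set $S$ of terminals, let $\operatorname{esc}(S)$ be the least probability, over strategies, that the walk from the root ends outside $S$. The game *encodes* a formula with parameters $(k_0,k_1,\sigma)$, where $k_0\ge1$ and $0<\sigma\le1$, if:

- when the formula is satisfiable, $\operatorname{esc}(S)=0$ for some $S$ with $|S|\le k_0$;
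- when it is unsatisfiable, $\operatorname{esc}(S)\ge\sigma$ for every $S$ with $|S|\le k_1$.

Terminals will be covered rows, and $S$ will be the rows on which the adversary spends appreciable budget.

**Lemma 3 (From games to likelihood regions).** *An encoding yields an instance as in Theorem 2 that has $J(b)\le\eta$ if the formula is satisfiable and $J(\kappa_0b)\ge1-\eta$ otherwise, where*

$$\kappa_0=\frac{\eta^2\sigma k_1}{12k_0}.$$

*Its construction time and horizon are bounded by a fixed polynomial in the input length, $k_0$, $N$, $1/b$, and $1/\sigma$.*

**Lemma 4 (Two encodings).** *There is an absolute constant $C$ with the following properties, for 3-CNF formulas on sufficiently many variables $T$.*

*(a) For each $\epsilon\in(0,1)$, an encoding with at most $m^C$ nodes and $\sigma k_1/k_0\ge m^{1-\epsilon}$ is computable in polynomial time.*

*(b) For each integer $B\ge3$, an encoding with $\sigma k_1/k_0\ge c_B\,m/\log m$, where $c_B>0$, is computable in time $2^{CT/B}$.*

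*In both cases, $T$, $k_0$, and $1/\sigma$ are at most $m$.*

The difficulty is that a large $S$ pays for many assignments at once. The adversary could then answer each clause with a different one. An expander or extractor first ensures that the paid assignments form a short list. Chance then draws a fingerprint function, and the adversary must announce one fingerprint before seeing a clause. Because $S$ *is shared across all draws*, a typical fingerprint identifies at most one member of the list. Appendices B and C prove the lemmas and Theorem 2.

### 3.4 Planning and full coverage do not remove the obstacle

A planner has inflation $\kappa$ if it returns a stationary $\widehat\pi$ with

$$J^{\widehat\pi}(b)\ge\max_\pi J^\pi(\kappa b)-1/5.\tag{4}$$

It need not report a value. By (1), robust value iteration on the hull achieves $\kappa=m$.

**Corollary 5 (Planning).** *Even with two actions, no polynomial-time planner has inflation $m^{1-\epsilon}$ unless $\mathrm P=\mathrm{NP}$. Under ETH, none has inflation $o(m/\log m)$.*

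Choice nodes become uncovered rows, which $m$ does not count. A polynomial lower bound survives without such rows.

**Proposition 6 (Full coverage).** *There is an absolute $c>0$ such that evaluation with inflation $m^c$ and any fixed slack $\xi<1$ is NP-hard, even when every unknown row is covered.*

Appendix D proves both statements.

## 4 From budget inflation to sample size

One might avoid (2) by using a different confidence construction. The next result applies to all of them.

A *level-$\beta$ bound* receives a model description, a policy, and independent transitions sampled at fixed row counts. It returns a possibly randomized $L$ satisfying $\mathbb P_P(L>J_P^\pi)\le\beta$ for every admissible $P$.

**Theorem 7 (Statistical–computational gap).** *Fix $\beta\in(0,1/4]$ and $\epsilon\in(0,1)$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is a level-$\beta$ bound $L^\star$ with the following property. For every polynomial-time level-$\beta$ bound $L$, there are models and true kernels, with arbitrarily large $m$, on which:*

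- *$L^\star\ge1-\eta$ with probability one, from one observation of each of $m$ rows;*
- *$L\le\eta$ with probability at least $1/2$, from $\lfloor m^{1-\epsilon}\rfloor$ observations of each of those rows.*

The reason is that the dataset in Theorem 2 has probability exactly $e^{-K(P)}$ under $P$. Any valid bound must therefore respect every model of small likelihood cost. Appendix D gives the proof.

## 5 Discussion and conclusions

The factor $m$ lost by the hull is, up to a logarithm, **the price of polynomial time itself**. Convex repairs, occupancy envelopes, and other efficient refinements can help on particular instances. Under ETH they cannot improve the worst-case factor beyond order $m/\log m$.

The hard instances use restricted successor sets and polynomially long horizons. Theorem 7 compares procedures model by model. It is not a minimax statement, and it does not show that the $\sqrt m$ in the regret bound of Anonymous (2027) is necessary. Two questions remain open: whether a planner can also save the logarithm, and the best exponent under full coverage. Appendix E identifies the inherited ideas.

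## A GROUPED HULLS

*Proof of Proposition 1.* Partition the covered rows into $k$ groups of size at most $\lceil m/k\rceil$. For $n\in\mathbb Z_{\ge0}^k$ with $\sum_jn_j\le k$, let $u^n$ give each row of group $j$ the budget $(n_j+1)b/k$. There are $\binom{2k}{k}\le4^k$ such vectors.

Suppose $P\in\mathcal U_b$ spends $K_j$ in group $j$. Then $P\in\mathcal R(u^n)$ for $n_j=\lfloor kK_j/b\rfloor$. Also $\sum_iu_i^n\le2\lceil m/k\rceil b$ for every $n$. Hence

$$\mathcal U_b\subseteq\bigcup_n\mathcal R(u^n)\subseteq\mathcal U_{2\lceil m/k\rceil b}.$$

Compute each rectangular value within $\xi/2$, take the minimum, and subtract $\xi/2$. This gives (2).

Each rectangular value is obtained by iterating a $\gamma$-contraction whose updates minimize a linear function over a row set (Iyengar, 2005; Nilim & El Ghaoui, 2005). It suffices to run $O((1-\gamma)^{-1}\log(4/\xi))$ sweeps with normalized row error $\xi(1-\gamma)/4$.

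A covered row set of radius $\rho=u_i^n/N_i>0$ is convex and contains $e^{-\rho}\widehat p_i+(1-e^{-\rho})\Delta(X_i)$. Evaluating logarithms gives a weak membership oracle. The ellipsoid method therefore solves each row problem to this accuracy in polynomial time (Grötschel et al., 1988).

For the last assertion, take $k=\min\{m,\lceil4c\log m\rceil\}$. ∎

## B FROM GAMES TO LIKELIHOOD REGIONS

### B.1 The instance and its value

*Proof of Lemma 3.* Let the game have $Z$ nodes. Set

$$\omega=\frac{\eta\sigma}{6},\qquad \theta=\frac{b}{2k_0N}\le\frac12,\qquad \delta=\eta\omega\theta,\qquad 1-\gamma=\frac{\eta\omega}{2(Z+2/\delta)}.$$

The states are the game nodes, one state $o_i$ for each terminal $i$, a restart state $\mathsf r$, and an absorbing state $\mathsf d$. The process starts at the root. The state $\bot$ is absorbing with reward one, and all other rewards are zero. The remaining rows are as follows.

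- A chance node has its given distribution as a known row.
- A choice node has an unknown, uncovered row whose declared successors are its children.
- Terminal $i$ has an unknown row with declared successors $o_i$ and $\mathsf r$. All $N$ observations equal $o_i$.
- The known row at $o_i$ moves to $\bot$ with probability $\delta$, and otherwise to $i$.
- The known row at $\mathsf r$ moves to $\mathsf d$ with probability $\omega$, and otherwise to the root.

An admissible kernel is a strategy together with leaks $\lambda_i=P_i(\mathsf r)$. Its cost is

$$K(P)=-N\sum_i\log(1-\lambda_i)\ge N\sum_i\lambda_i.\tag{5}$$

From terminal $i$, the probability of reaching $\bot$ before $\mathsf r$ is $\psi(\lambda_i)$, where

$$\psi(\lambda)=\frac{(1-\lambda)\delta}{\lambda+(1-\lambda)\delta}$$

is decreasing. A *round* starts at the root and ends on reaching $\bot$ or leaving $\mathsf r$. If a round reaches $\bot$ with probability $p$, eventual absorption at $\bot$ has probability

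$$\rho=\frac{p}{p+(1-p)\omega}.$$

Each pass through the loop $i\to o_i\to i$ exits with probability at least $\delta$. A round therefore has expected length at most $Z+2/\delta$. It is the last round with probability at least $\omega$, so the absorption time $\tau$ satisfies $\mathbb E\tau\le(Z+2/\delta)/\omega$.

We have $J_P=\mathbb E[\gamma^\tau\mathbf 1\{\text{absorption at }\bot\}]$ and $1-\gamma^\tau\le(1-\gamma)\tau$. Thus, for every admissible $P$,

$$\rho-\eta/2\le J_P\le\rho.\tag{6}$$

**Satisfiable case.** Take $|S|\le k_0$ and a strategy that surely ends in $S$. Put $\lambda_i=\theta$ on $S$ and zero elsewhere. Since $-\log(1-\theta)\le2\theta$, we get $K(P)\le b$. Moreover $p=\psi(\theta)\le\delta/\theta=\eta\omega$, so $J_P\le\rho\le p/\omega\le\eta$.

**Unsatisfiable case.** Suppose $K(P)\le\kappa_0b=k_1N\delta$. By (5), the set $S=\{i:\lambda_i\ge\delta\}$ has at most $k_1$ elements. The game therefore ends outside $S$ with probability at least $\sigma$.

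From any such endpoint, the round reaches $\bot$ with probability at least $\psi(\delta)=(1-\delta)/(2-\delta)\ge1/3$. Hence $p\ge\sigma/3$ and $1-\rho\le\omega/p\le\eta/2$. By (6), $J_P\ge1-\eta$.

The bounds on time and horizon follow from the displayed parameters. ∎

### B.2 The inflation lower bounds

*Proof of Theorem 2.* For (a), apply Lemma 4(a) with $\epsilon/2$, followed by Lemma 3. The reduction has polynomial time and horizon. For large $T$,

$$\kappa_0\ge\eta^2m^{1-\epsilon/2}/12\ge m^{1-\epsilon}.$$

Since $J(\cdot)$ is nonincreasing, the instance satisfies the promise (3).

For (b), suppose a polynomial-time algorithm solves (3) with $\kappa=o(m/\log m)$. Fix $B$ and use Lemma 4(b). For large $T$ we have $\kappa\le\kappa_0$, so the algorithm decides satisfiability. The total time is $2^{C'T/B}$ for large $T$. Here $C'$ depends on the algorithm and on the functions $b,N$, but not on $B$. Taking $B$ large contradicts ETH. ∎

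## C CONSTRUCTING THE GAMES

For a finite field $F$ of characteristic two and $z\in F$, define the *name* of a binary string by

$$f_z(w)=\sum_jw_jz^{j-1}.$$

This map is additive when strings are added modulo two. Distinct strings of length $t$ share a name for fewer than $t$ values of $z$. We call the owner of the choice nodes *the player*.

### C.1 A bounded number of blocks

*Proof of Lemma 4(b).* Pad the variables so that $T=Bt$, and divide them into $B$ blocks of length $t$. Put $\ell=2^{t/B}$ and $M=2^{\lfloor t/(2B)\rfloor}$.

We use the following case of the linear-degree extractor theorem of Zuckerman (2007). For fixed $B$ and large $t$, there is a polynomial-time map

$$E:\{0,1\}^t\times[d]\to[M],\qquad d=O_B(t),$$

with this property. If $w$ is uniform on any set of at least $\ell$ strings, and $y$ is independently uniform on $[d]$, then $E(w,y)$ is within total variation $1/8$ of uniform.

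The terminals are $[B]\times[M]$, so $m=BM$. Let $|F|$ be the least power of two that is at least $Bt\ell^2$. The game has five moves.

1. Chance draws $z\in F$ uniformly.
2. The player announces names $\alpha_1,\dots,\alpha_B\in F$.
3. Chance draws a three-element set $I\subseteq[B]$ uniformly.
4. The player moves to $\bot$, or gives strings $(w_j)_{j\in I}$. The strings must have $f_z(w_j)=\alpha_j$ and satisfy every clause whose variables lie in these blocks.
5. Chance draws $j\in I$ and $y\in[d]$ uniformly. The game ends at $(j,E(w_j,y))$.

There are $O(|F|^{B+1}B^32^{3t}d)$ edges, which is at most $2^{6t}$ for large $t$. This gives the stated construction time.

**Satisfiable case.** Play the blocks of one satisfying assignment. At most $k_0=Bd$ terminals are reachable, and $\bot$ is not.

**Unsatisfiable case.** Let $|S|\le k_1=M/4$, and define

$$\mathcal L_j=\{w\in\{0,1\}^t:\mathbb P_y[(j,E(w,y))\in S]\ge1/2\}.$$

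If $|\mathcal L_j|\ge\ell$, the extractor property gives $1/2\le1/4+1/8$. Hence $|\mathcal L_j|<\ell$.

The lists contain fewer than $B\ell^2/2$ within-list pairs, and they do not depend on $z$. With probability at least $1/2$, $f_z$ is therefore injective on every $\mathcal L_j$. Fix such a $z$ and any announced names.

Let $\bar w_j$ be the member of $\mathcal L_j$ named $\alpha_j$ if there is one, and an arbitrary string otherwise. The assignment $\bar w$ violates a clause. With probability at least $B^{-3}$, the set $I$ contains that clause's blocks.

Any reply other than $\bot$ then has $w_j\ne\bar w_j$ for some $j\in I$. This $w_j$ is named $\alpha_j$, so it is not in $\mathcal L_j$. The last move ends outside $S$ with probability at least $\frac13\cdot\frac12$.

Thus $\sigma=1/(12B^3)$ works. Finally, $k_1=m/(4B)$ and $k_0=O_B(t)=O_B(\log m)$. ∎

### C.2 Recursion gives polynomial size

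The preceding game enumerates entire blocks. To avoid this, we check names recursively on halves of the assignment.

*Proof of Lemma 4(a).* Choose an integer $r$ with

$$r^2-7\ge(1-\epsilon)(r+1)(r+2).$$

Pad with unused variables so that $T$ is a power of two and is at least $16$, $4r$, and the number of clauses. Put

$$h=T^r,\qquad q=T^{r+2},\qquad \ell=h^r,\qquad |F|=T^2\ell^4.$$

**The expander.** Identify $w\in\{0,1\}^T$ with the polynomial over $\mathbb F_q$ having those coefficients. Fix an irreducible polynomial $Q$ of degree $T$ over $\mathbb F_q$. It can be found in deterministic polynomial time in characteristic two (Shoup, 1990). For $y\in\mathbb F_q$, define

$$H_y(w)=\big((w^{h^j}\bmod Q)(y)\big)_{j=0}^{r-1}\in\mathbb F_q^r.$$

Each $H_y$ is additive because $h$ is a power of two.

Guruswami et al. (2009, Theorem 3.3) prove that every set $X$ of at most $h^r$ polynomials of degree less than $T$ satisfies

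$$\big|\{(y,H_y(w)):w\in X,\ y\in\mathbb F_q\}\big|\ge\big(q-(T-1)(h-1)r\big)|X|.\tag{7}$$

With our parameters, the right side is at least $3q|X|/4$. The terminals are $\mathbb F_q\times\mathbb F_q^r$, so $m=q^{r+1}$.

**The game.** A *test* is either a map $H_y$ or the projection onto the variables of one clause. Every test is additive. A *claim* $(v,\alpha,\Lambda,c)$ consists of a dyadic interval $v\subseteq[T]$, a name $\alpha$, a test $\Lambda$, and an element $c$ of its codomain. A string $w$ *matches* the claim if it is supported in $v$, $f_z(w)=\alpha$, and $\Lambda(w)=c$.

Chance first draws $z$ uniformly, and the player announces $\alpha$. Chance then draws a clause uniformly. The player gives values $c$ for its variables that satisfy it. Play moves to the claim $([T],\alpha,\Lambda,c)$, where $\Lambda$ is that clause's projection.

Suppose $v$ has halves $v_0,v_1$. To *split* a claim on $v$, the player chooses decompositions $\alpha=\alpha_0+\alpha_1$ and $c=c_0+c_1$. Chance draws $e\in\{0,1\}$ uniformly and moves to $(v_e,\alpha_e,\Lambda,c_e)$.

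At a claim with $|v|>1$, chance selects one of two options with equal probability.

- **Split** the current claim.
- **Audit.** Chance draws $y$ uniformly, and the player announces $c'\in\mathbb F_q^r$. With probability $1/2$ the game ends at $(y,c')$. Otherwise the claim $(v,\alpha,H_y,c')$ is split immediately.

At a claim with $|v|=1$, only two strings are supported in $v$. The game ends at terminal $(0,0)$ if one of them matches, and at $\bot$ otherwise.

Each node stores only its stage, $z$, the current interval, and a bounded number of names, tests, and test values. There are thus at most $m^C$ nodes for an absolute $C$. The graph is computable in polynomial time, and it is acyclic because each split shortens the interval.

**Satisfiable case.** Let $w$ be a satisfying assignment, and let $w_v$ equal $w$ on $v$ and zero elsewhere. The player always reports the names and test values of the relevant $w_v$. Additivity makes these splits legal. The game surely ends in

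$$S=\{(0,0)\}\cup\{(y,H_y(w_v)):|v|>1,\ y\in\mathbb F_q\},$$

which has at most $k_0=Tq$ elements.

**Unsatisfiable case: the list is short.** Let $|S|\le k_1=q\ell/8$, and put

$$\mathcal L=\{w\in\{0,1\}^T:\mathbb P_y[(y,H_y(w))\in S]\ge1/2\}.$$

Suppose $\mathcal L$ contained $\ell$ strings. By (7), they would produce at least $3q\ell/4$ distinct terminals. At most $q\ell/2$ of these lie outside $S$, giving $|S|\ge q\ell/4$. Hence $|\mathcal L|<\ell$.

For $|v|=1$, let $\mathcal L_v$ contain both strings supported in $v$. For longer intervals, define

$$\mathcal C_v=\mathcal L_{v_0}+\mathcal L_{v_1},\qquad \mathcal L_v=\mathcal C_v\cap\mathcal L.$$

These sets depend on $S$ but not on $z$. There are fewer than $T$ sets $\mathcal C_v$, each of size at most $\ell^2$. The probability that $f_z$ fails to be injective on one of them is at most

$$\frac{T\ell^4}{2}\cdot\frac{T}{|F|}=\frac12.$$

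Fix a $z$ for which it is injective on each.

**Unsatisfiable case: false claims are detected.** Call a claim on $v$ *false* if no member of $\mathcal L_v$ matches it. If no member of $\mathcal C_v$ matches a claim, then every split has a false child. Otherwise the sum of the two matching child strings would be a matching member of $\mathcal C_v$.

We show by induction that, from a false claim with $|v|=2^j$, every strategy ends outside $S$ with probability at least $16^{-j}$. For $j=0$, the game ends at $\bot$. For $j\ge1$, there are two cases.

*No member of $\mathcal C_v$ matches.* With probability at least $1/4$, chance splits the claim and selects a false child. The induction hypothesis applies.

*Some $w\in\mathcal C_v$ matches.* Since the claim is false, $w\notin\mathcal L$. With probability at least $1/4$, chance audits at a $y$ for which $(y,H_y(w))\notin S$.

- If the player announces $c'=H_y(w)$, the game ends outside $S$ with conditional probability at least $1/2$.
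- Otherwise no member of $\mathcal C_v$ matches $(v,\alpha,H_y,c')$, because $w$ is its only member named $\alpha$. A false child is reached with conditional probability at least $1/4$.

The probability of ending outside $S$ is therefore at least $\frac1{16}\cdot16^{-(j-1)}$, completing the induction. For $v=[T]$, the bound is $T^{-4}$.

**Conclusion.** At most one member of $\mathcal L_{[T]}$ has the initially announced name. If one exists, it violates some clause, and drawing that clause forces a false claim. If none exists, every initial claim is false. Since there are at most $T$ clauses, we may take $\sigma=T^{-5}/2$. Then

$$\frac{\sigma k_1}{k_0}=\frac{T^{r^2-6}}{16}\ge T^{r^2-7}\ge m^{1-\epsilon}.\qquad∎$$

## D PLANNING, COVERAGE, AND CONFIDENCE BOUNDS

*Proof of Corollary 5.* Use the instances of Appendix B with $\eta=0.01$, so $\gamma\ge0.99$. Add a zero-reward initial state with two known rows. The first action moves to the root. The second moves to $\bot$ or $\mathsf d$ with equal probability. At every other state, the second action has reward zero and a known transition to $\mathsf d$.

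Suppose $\widehat\pi$ enters the root with probability $x$. Later use of the second action cannot increase the return under any kernel. Therefore

$$J^{\widehat\pi}(b)\le\gamma\big(xJ(b)+(1-x)/2\big).$$

If $J(b)\le0.01$, the maximum in (4) is still at least $\gamma/2$. This forces $0.49\gamma x\le0.2$, so $x<1/2$.

If $J(\kappa b)\ge0.99$, that maximum is at least $0.99\gamma$. This forces $\gamma(1+x)/2\ge0.99\gamma-0.2$, so $x>1/2$. Reading $x$ solves (3). ∎

*Proof of Proposition 6.* Use Lemma 4(a) with $\epsilon=1/2$, and choose $\eta<(1-\xi)/3$. In Appendix B, put $\nu=\eta\omega/Z$ and take a polynomially bounded integer $b=N\ge Z\log(1/\nu)$. Give each choice row one observation of an arbitrary child. Every unknown row is now covered.

The function $K$ has only increased, so the unsatisfiable case is unchanged.

In the satisfiable case, mix each choice row with weight $\nu$ on its observed child. This adds at most $Z\log(1/\nu)\le b$ to the cost. A round visits at most $Z$ choice nodes, so $p$ increases by at most $Z\nu=\eta\omega$. Hence $J(2b)\le2\eta$.

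An evaluator with inflation $\kappa_0/2$ and slack $\xi$, run at budget $2b$, now decides satisfiability. The new number of covered rows is $m'\le Z\le m^C$. For large $T$, $\kappa_0/2\ge m^{1/3}\ge(m')^{1/(3C)}$. ∎

*Proof of Theorem 7.* For given row counts, let $\mathcal D$ be the dataset in which every observation of an unknown row is its first declared successor. Its empirical rows are point masses, so

$$\mathbb P_P(\mathcal D)=e^{-K(P)}.\tag{8}$$

Let $L^\star$ equal $J^\pi(\log(1/\beta))$ on $\mathcal D$, and zero otherwise. It can exceed $J_P^\pi$ only if $\mathcal D$ occurs and $K(P)>\log(1/\beta)$ for that dataset. By (8), $L^\star$ has level $\beta$.

Use the reduction of Theorem 2(a) with

$$b=1/10,\qquad N=\lfloor m^{1-\epsilon}\rfloor,\qquad \kappa=m^{1-\epsilon/2}.$$

Take the true kernel to have zero leaks and arbitrary choice rows. It produces $\mathcal D$ surely.

For a satisfiable formula, some admissible $P$ has $J_P\le\eta$ and $K(P)\le1/10$. Validity of $L$ under this $P$, together with (8), gives

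$$\mathbb P(L>\eta\mid\mathcal D)\le e^{1/10}\beta<1/3.$$

The probability here is over the internal randomness of $L$.

For an unsatisfiable formula, $J(\kappa b)\ge1-\eta$ at count $N$. Keep the model fixed and reduce each count to one. This divides $K$ by $N$. Since $\kappa b/N\ge\log(1/\beta)$ for large $m$, we obtain $L^\star\ge1-\eta$ from one observation per row.

Suppose that, at count $N$, $L$ exceeded $\eta$ with probability greater than $1/2$ on all sufficiently large unsatisfiable instances. Repeated runs on $\mathcal D$ would then decide 3-SAT with bounded error in polynomial time. Thus there are arbitrarily large unsatisfiable instances with both asserted properties. ∎

## E PROOF DEPENDENCIES AND RELATED WORK

**Likelihood regions.** Projecting a likelihood region onto its rows goes back to Nilim & El Ghaoui (2005). Anonymous (2027) give the hull formula used here, the representation by budget allocations, and a branching example in which the hull loses the full factor $m$. For average reward, Li et al. (2021) compute stationary points of the coupled problem, and Li et al. (2025) use a global method with exponential running time. Proposition 1 applies the familiar device of partitioning into logarithmically many groups, as in Halldórsson (2000).

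**Hardness of robust planning.** Wiesemann et al. (2013) treat general non-rectangular sets. Kumar et al. (2025) point out that their reduction does not cover a single norm constraint. Mannor et al. (2012) study a budget on the number of deviations and prove hardness of its non-adaptive version. Kitamura et al. (2026) prove hardness of approximate policy optimization for finite uncertainty sets. Theorem 2 concerns one likelihood constraint, allows the algorithm to inflate it, and matches an upper bound.

**Monotone minimization.** Reading chance nodes as AND gates and choice nodes as OR gates turns a covering game into a minimum monotone satisfying assignment problem. The classical inapproximability factors for that problem are subpolynomial (Alekhnovich et al., 2001; Dinur & Safra, 2004), so they do not yield Theorem 2.

Two ideas in Lemma 4 are inherited. Umans (1999) uses dispersers to obtain polynomial gaps for a variant that does not require a monotone circuit. Marx (2013) uses perfect hashing to amplify gaps in monotone circuits. Appendix C.1 combines these ideas.

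Appendix C.2 also draws on recursive list recovery (Ngo et al., 2011) and on selecting a list member by an extra evaluation, as in Ben-Sasson et al. (2020). The additivity of the expander in characteristic two was observed by Cheraghchi (2010). The audit-and-split game joins these tools at polynomial size and inverse-polynomial detection probability, which is what Lemma 3 needs to keep the horizon polynomial.
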